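# On counting many clusters with non-local priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment (MOM) non-local priors are used in mixtures to obtain few, well-separated components. We ask what the representation of Bayes factors by empty-cluster probabilities says about these priors. It yields a constraint that holds for every data set: in one dimension, unless the number of components $k$ sits at its upper bound, the posterior keeps the component means within Kolmogorov distance $O(\sqrt{\log n/k})$ of Wigner's semicircle law. Parsimony therefore reverses when clusters are numerous. Reporting exactly $m$ separated components on a line requires a sample size factorial in $m$. When $\log n=o(m)$, locating $m$ evenly spread clusters takes at least about $\pi m/2$ components however the prior dispersion is chosen, and this constant is optimal. Under the default prior we find the exact limit for $m$ equally spaced Normal clusters: the posterior uses $cm^2$ components, almost all occupied, and underestimates the variance by an explicit factor. For Student-$t$ data with $\upsilon>2$ degrees of freedom it uses $n^{2/\upsilon+o(1)}$ components.

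## 1. Introduction

Fúquene, Steel and Rossell (2019), henceforth FSR, proposed selecting the number of mixture components with the non-local priors of Johnson and Rossell (2010). Let $\mathbf y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^p$. In the common-covariance Normal case, model $\mathcal M_k$ draws the observations independently from

$$f_\vartheta(y)=\sum_{j=1}^k\eta_j\,N(y;\mu_j,\Sigma).\tag{1.1}$$

The MOM prior takes $\eta\sim\mathrm{Dir}(q)$ and $\mu_j=(g\Sigma)^{1/2}x_j$, where $g>0$ is a dispersion parameter and $x=(x_1,\dots,x_k)$ has density

$$p_k(x)=\frac1{C_k}\prod_{i<j}\|x_i-x_j\|^2\prod_{j=1}^k p^L(x_j).\tag{1.2}$$

Here $p^L$ is standard Normal. Dropping the product over pairs gives the corresponding local prior. For Binomial mixtures, $x_j$ is a success probability and $p^L$ is a Beta density.

FSR proved that non-local priors add a penalty against overfitted models when the true and fitted numbers of components are fixed. They also expressed Bayes factors as ratios of empty-cluster probabilities. That identity needs the prior under $\mathcal M_k$ to be a marginal of the prior under $\mathcal M_{k+1}$. This fails for (1.2), so they apply it to a local prior and reweight.

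We ask what the identity says about the MOM prior itself. It acquires a correction factor, which in one dimension is the squared norm of the polynomial whose zeros are the component means. Since a probability is at most one, this norm cannot be large a posteriori, whatever the data. A polynomial of nearly minimal norm has zeros with a prescribed distribution. So when the data demand many clusters in some other arrangement, the posterior adds components until the prescribed distribution is restored.

The closest precedent is Nobile (2004), who used empty components to bound $P(\mathcal M_k\mid\mathbf y)$ for all data sets under independent component priors; see also Nobile (2007). Those bounds do not constrain the component parameters. For repulsive priors, existing theory supports parsimony. Petralia et al. (2012) study the emptying of extra components, and Xie and Xu (2020) bound the upper tail of the posterior on $k$. Cremaschi et al. (2025) use eigenvalue laws of random matrices as priors and discuss large deviations under the prior. Song et al. (2025) prove consistency for $k$ under determinantal priors, and Hayashida and Sugasawa (2026) exclude underfitting under bounded repulsion, both for a fixed true mixture. Ohn and Lin (2023) allow the true number of components to grow, but without repulsion. Under misspecification, Cai et al. (2021) show that the posterior on $k$ diverges, and Beraha et al. (2025) point out how little is known there for repulsive priors.

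We know of no earlier result that determines the posterior distribution of the means for arbitrary data, or that gives the limit of $k$ under a repulsive prior as the number of clusters grows.

Section 2 gives the identity and the semicircle law. Section 3 derives the consequences for $k$, and Section 4 concludes. Proofs are in the Supplementary material.

## 2. Empty clusters and the semicircle law

Let $z_i$ be the component that generates $y_i$, let $n_j=\#\{i:z_i=j\}$, and let $k_+$ be the number of occupied components. We work under two conditions.

**M1** *Prior.* $k$ is uniform on $\{1,\dots,K\}$ with $K\le n$. Given $k$, the vectors $x\sim p_k$ and $\eta\sim\mathrm{Dir}(q)$ are independent, with $q\ge1$ fixed.

**M2** *Shared parameters.* Given the allocations and parameters, the law of $\mathbf y$ depends only on $(x_{z_1},\dots,x_{z_n})$ and a parameter $\zeta$. The latter has a proper prior and is independent of $(k,x,\eta,z)$.

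In (1.1) we take $\zeta=(g,\Sigma)$, so any hyperprior on $g$ is allowed. M2 also covers non-Normal kernels. "Every data set" means every $\mathbf y$ with $0<p(\mathbf y)<\infty$.

### 2.1. The empty-cluster identity

Define

$$a_k=P(n_{k+1}=0\mid\mathcal M_{k+1})=\prod_{i=0}^{n-1}\frac{kq+i}{kq+q+i},\qquad R_k(x)=\frac{(k+1)C_k}{C_{k+1}}\int\prod_{j=1}^k\|t-x_j\|^2p^L(t)\,dt .$$

**Proposition 1.** *Under M1–M2, for every data set and every $k<K$,*

$$P(n_{k+1}=0,\ \mathcal M_{k+1}\mid\mathbf y)=\frac{a_k}{k+1}\,E\{R_k(x)\mathbf 1(\mathcal M_k)\mid\mathbf y\}.\tag{2.1}$$

*Consequently, averaging over $k$ as well,*

$$E\{R_k(x)\mathbf 1(k<K)\mid\mathbf y\}\le2(2n)^q.\tag{2.2}$$

For a local prior, $R_k/(k+1)$ is replaced by 1 and (2.1) is the identity of FSR. The correction is analogous to that of Verdinelli and Wasserman (1995) for the Savage–Dickey ratio. What matters here is that (2.2) holds with a bound free of the data, although $R_k$ can be enormous.

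### 2.2. A law for every data set

Let $S_r$ be the semicircle law, with density $2(\pi r^2)^{-1}\sqrt{r^2-t^2}$ on $[-r,r]$. Write $d_{\rm K}$ for Kolmogorov distance.

**Theorem 1.** *Assume M1–M2. Let $u>0$ and $\ell=u+\log\{8(2n)^q\}$. For every data set, with posterior probability at least $1-e^{-u}$, either $k=K$ or the following holds.*

*(i) If $p=1$ and $p^L$ is standard Normal,*

$$d_{\rm K}\Big(\frac1k\sum_j\delta_{x_j},\,S_{2\sqrt k}\Big)\le4\sqrt{\frac{\ell}{\pi k}},\qquad 2\sum_{j:\,|x_j|>2\sqrt k}\operatorname{arccosh}\frac{|x_j|}{2\sqrt k}\le\ell .$$

*(ii) If $p=1$ and $p^L$ is a Beta density, the empirical law of the $x_j$ is within Kolmogorov distance $C\sqrt{\ell/k}$ of the arcsine law on $[0,1]$. The constant $C$ depends only on $p^L$.*

*(iii) If $p\ge2$ and $p^L$ is standard Normal,*

$$\sum_j\log^+\frac{\|x_j\|^2}{2k+p}\le\ell+3k\,\mathbf 1(p\ge3).$$

By Part (i), once $k\gg\log n$ the data affect the empirical distribution of the means only through its radius $2\sigma\sqrt{gk}$, where $\sigma^2=\Sigma$. Moreover, only $O(\log n)$ means can exceed that radius by a fixed factor. For bounded $k$ the bounds become vacuous as $n\to\infty$, so there is no conflict with the theory of FSR.

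The uniform prior on $k$ is not essential. If $P(\mathcal M_{k+1})/P(\mathcal M_k)\ge n^{-c}$ for $k<K$, as for truncated Poisson and geometric priors, the same proof applies with $\ell$ increased by $c\log n$.

## 3. Consequences for the number of components

From now on the model is (1.1) and M1–M2 hold. Convergence *a posteriori* means that the posterior probability of each neighbourhood of the limit tends to 1, in probability under the data-generating law.

### 3.1. Well-separated components

Fix $\Delta>0$. Let $m_\Delta$ be the largest number of the vectors $\Sigma^{-1/2}\mu_j$ whose projections on some line are pairwise at least $\Delta$ apart. For $p=1$, the value $\Delta=2$ is the bimodality threshold that FSR use to set $g$.

**Corollary 1.** *Fix $p$, $g$, $\Delta$ and $\epsilon\in(0,1)$. The following limits hold as $n\to\infty$, uniformly over data sets.*

*(i)* $P\{m_\Delta=k,\ (q+\epsilon)\log n/\log\log n<k<K\mid\mathbf y\}\to0$.

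*(ii) If $p\le2$ and $m/\log n\to\infty$, then* $P\{m_\Delta\ge m,\ k<(1-\epsilon)p\Delta^2m^2/(16g),\ k<K\mid\mathbf y\}\to0$.

Thus the posterior can settle on exactly $m<K$ components, all separated along a line, only if $n\ge(m!)^{(1-o(1))/q}$.

The correction factor is already large for moderate $m$. Take the univariate defaults $g=5.68$ and $q=2$, and ten means at $\pm3\sigma,\pm9\sigma,\dots,\pm27\sigma$. Then $R_{10}\approx1.2\times10^7$. The factor $a_{10}R_{10}$, which is the posterior mass gained by adding one empty component to such a fit, exceeds 1 until $n\approx70{,}000$.

### 3.2. Prior elicitation

One might hope to remove the effect by adapting $g$ to the spread of the clusters. For an atomless law $\nu$ on $\mathbb R$, define

$$\kappa(\nu)=\inf\{c:\ \nu\le cS_r\text{ for some }r>0\}.$$

This is the best rejection-sampling constant for $\nu$ with a semicircle proposal. Given $\epsilon_m\to0$, let $\mathcal A_m$ be the event that some $m$ of the fitted means have empirical law within Kolmogorov distance $\epsilon_m$ of $\nu$. A fit that locates $m$ clusters whose centres are spread according to $\nu$ has this property.

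**Theorem 2.** *Let $p=1$, $m\to\infty$ and $\log n=o(m)$.*

*(i) For every $c<\kappa(\nu)$ we have $P(\mathcal A_m,\ k\le cm,\ k<K\mid\mathbf y)\to0$, uniformly over data sets and over priors on $(g,\sigma)$.*

*(ii) Suppose that $1<\kappa(\nu)<\infty$, $\log n/\log m\to\infty$ and $K=n$. There are constants $g_m,\sigma_m>0$ with the following property. Draw $\mu_1^*,\dots,\mu_m^*$ independently from $\nu$, sample the data from $m^{-1}\sum_iN(\mu_i^*,\sigma_m^2)$, and fit (1.1) with $(g,\sigma)=(g_m,\sigma_m)$. Then $P(\mathcal A_m\mid\mathbf y)\to1$ in probability for $\epsilon_m=m^{-1/3}$, and $k/m\to\kappa(\nu)$ a posteriori. Under the local prior with the same $(g_m,\sigma_m,q)$, $P(k=m\mid\mathbf y)\to1$ in probability.*

For $\nu$ uniform on $[-1,1]$ the best radius is $\sqrt2$, and $\kappa(\nu)=\pi/2$. So no hyperprior on $g$ brings the asymptotic overcount below 57%. For Normal $\nu$ we have $\kappa(\nu)=\infty$. Part (ii) uses very tight clusters. It shows that the constant in (i) is optimal and that the repulsion causes the overcount.

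### 3.3. Exact limit under the default prior

The surplus components might be harmless if they stayed empty. They do not. We now take

$$p=1,\qquad K=n,\qquad \sigma^{-2}\sim\mathrm{Gamma}(\alpha,b),\qquad g,\alpha,b>0\text{ fixed},\tag{3.1}$$

where $b$ is the rate. For standardised data, the FSR defaults are $\alpha=b=5/2$, $g=5.68$ and $q=2$.

Let $\mu_1^*,\dots,\mu_m^*$ be the midpoints of $m$ equal subintervals of $[-\sqrt3,\sqrt3]$. Let the data come from

$$f^*=\frac1m\sum_{i=1}^mN(\mu_i^*,\sigma_*^2),\qquad\sigma_*=\frac{2\sqrt3}{m\Delta}.$$

The model is well specified, neighbouring clusters are $\Delta$ standard deviations apart, and the variance of $f^*$ tends to 1. For $0<s<1$ put

$$\Lambda(s)=\frac12-\log\frac\pi2-\sum_{l\ge1}\log\big(1-e^{-4\pi^2l(1-s)/\Delta^2}\big),\qquad F(s)=\frac{\Delta^2}{s}\Big\{\frac b{12}+\frac{q\Lambda(s)}{16g}\Big\}.$$

The function $F$ diverges at 0 and 1. Since $\Lambda$ is strictly convex, $s^2F'(s)$ is strictly increasing. Hence $F$ has a unique minimiser $s_0\in(0,1)$.

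**Theorem 3.** *Assume (3.1) and fix $\Delta>0$. If $m\to\infty$, $n/m^2\to\infty$ and $\log n\le m^{1/7}$, then a posteriori*

$$\frac k{m^2}\to\frac{\Delta^2}{16gs_0},\qquad\frac{k_+}k\to1,\qquad\frac{\sigma^2}{\sigma_*^2}\to s_0 .$$

The semicircle must reach the outermost clusters, and this forces $k\asymp m^2$. The Dirichlet prior makes it costly to leave so many components unused. The posterior therefore lowers $\sigma$ and builds the clusters out of many narrower pieces. With the default parameters and $\Delta=6$, we get $s_0\approx0.73$ and $k\approx0.54\,m^2$.

### 3.4. Heavy-tailed data

FSR fitted Normal mixtures to Student-$t$ clusters. They found that the MOM prior resisted spurious components, and noted that this would not last as $n$ grows. The next result gives the rate in one dimension, for a fixed truth.

**Theorem 4.** *Assume (3.1). Let $f^*$ be a finite mixture of location-scale $t$ densities with $\upsilon>2$ degrees of freedom. Then $\log k/\log n\to2/\upsilon$ a posteriori.*

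The proof also shows that $n^{1/\upsilon+o(1)}$ components suffice to approximate $f^*$ within $o(1/n)$ in $L_1$, an error that no test on $n$ observations can detect. The posterior uses the square of this number.

## 4. Conclusions

An empty component does not change the likelihood of the allocated data, so its value is set by the prior alone. Under the univariate MOM prior, that value is exponentially large unless the means already follow the semicircle law. The prior is thus parsimonious for few clusters and overfits when there are many. Neither tuning $g$ nor counting only occupied components is a general remedy.

Several cases remain open. We have not treated the unequal-covariance prior of FSR, whose scale matrix depends on all components and violates M2, nor bounded penalties such as eMOM. For $p\ge2$ we control only the radii of the means. Finally, Corollary 1 shows that a factorial sample size is necessary, but we have not shown that it is sufficient.

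# Supplementary material

## S1. Known results used in the proofs

**R1** *Normalising constants* (Szegő, 1975; Ginibre, 1965). For $p=1$ we have $C_{k+1}/C_k=(k+1)h_k$, where $h_k$ is the minimum of $\int P^2p^L$ over monic polynomials $P$ of degree $k$. In particular $R_k\ge1$. In the Normal case $h_k=k!$. For $p=2$ and Normal $p^L$, $C_{k+1}/C_k=2^k(k+1)!$.

In R2–R4, $p=1$, $p^L$ is standard Normal and $x\sim p_k$.

**R2** *Matrix model* (Anderson et al., 2010). The $x_j$ are distributed as the eigenvalues of a Hermitian matrix $X$ with density proportional to $e^{-\operatorname{tr}X^2/2}$. Also $\max_j|x_j|/(2\sqrt k)\to1$ in probability.

**R3** *Determinantal structure* (Anderson et al., 2010; Hough et al., 2006). The $x_j$ form a determinantal process with projection kernel $\mathcal K_k(s,t)=\sum_{j<k}\psi_j(s)\psi_j(t)$, where the Hermite functions satisfy $|\psi_j|\le1$. The number of points in a set $A$ is distributed as a sum of independent Bernoulli variables, with variance $\int_A\int_{A^c}\mathcal K_k^2$. By the Plancherel–Rotach asymptotics, for $|t|<2$ and $v\ne0$,

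$$k^{-1/2}\mathcal K_k\big(\sqrt k\,t,\ \sqrt k\,t+v/\sqrt k\big)\to\frac{\sin(v\sqrt{4-t^2}/2)}{\pi v}.$$

**R4** *Rigidity* (Erdős et al., 2012). For each $\epsilon>0$, with probability tending to 1, $d_{\rm K}(k^{-1}\sum_j\delta_{x_j},S_{2\sqrt k})\le k^{\epsilon-1}$.

**R5** *Log-concave densities* (Fradelizi, 1997). A log-concave density $f$ on $\mathbb R^d$ with mean zero satisfies $f(0)\ge e^{-d}\sup f$.

## S2. Proofs

We write $\Pi$ for the prior, $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, and $\langle\cdot\rangle$ for the average over $\theta\in[0,\pi]$. The prior probability that $j$ specified components out of $k$ are empty is

$$\prod_{i=0}^{n-1}\Big(1-\frac{jq}{kq+i}\Big)\le\exp\Big(-jq\log\frac{kq+n}{kq}\Big)\le\Big(\frac{kq}n\Big)^{jq}.\tag{S1}$$

### S2.1. Auxiliary lemmas

The first lemma is a variant of the inequality of Erdős and Turán (1950), proved by the smoothing argument in Soundararajan (2019). Related bounds for the semicircle law are in Feldheim and Sodin (2009) and Dinh (2016). The remaining lemmas are needed only for Theorems 3 and 4.

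**Lemma S1.** *Let $\theta_1,\dots,\theta_k\in[0,\pi]$, $\gamma\in\{0,1\}$ and*

$$V(\theta)=\sum_j\log(2\cos\theta-2\cos\theta_j)^2-\gamma k\cos2\theta .$$

*If $\langle V^+\rangle\le\beta$, then the empirical law of the $\theta_j$ is within Kolmogorov distance $4\sqrt{\beta/(\pi k)}$ of the law $\omega$ with density $(1-\gamma\cos2\theta)/\pi$.*

**Proof.** Let $\lambda=\sum_j\delta_{\theta_j}-k\omega$ and $c_l=\int\cos l\theta\,d\lambda$. The Fourier series $\log|2\cos\theta-2\cos\theta'|=-2\sum_{l\ge1}l^{-1}\cos l\theta\cos l\theta'$ gives $\langle V\rangle=0$ and $\langle V\cos l\theta\rangle=-2c_l/l$. Hence $\langle|V|\rangle\le2\beta$ and $|c_l|\le l\beta$.

Fix $a\in[0,\pi]$ and $\delta>0$. Convolve $\mathbf 1_{[-a-\delta,a+\delta]}$ with the triangular density on $[-\delta,\delta]$, and let $\phi$ be the $2\pi$-periodisation of the result. Then $\phi\ge\mathbf 1_{[0,a]}$ and $\int_0^\pi\phi=a+\delta$. Its cosine coefficients satisfy

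$$\sum_{l\ge1}l|\phi_l|\le\frac2\pi\sum_{l\ge1}\Big(\frac{\sin(l\delta/2)}{l\delta/2}\Big)^2\le\frac2\delta .$$

The density of $\omega$ is at most $2/\pi$, so

$$\lambda([0,a])\le\int\phi\,d\lambda+\frac{2k\delta}\pi\le\frac{2\beta}\delta+\frac{2k\delta}\pi.$$

Taking $\delta=\sqrt{\pi\beta/k}$ gives $4\sqrt{k\beta/\pi}$. The same bound holds for $\lambda([a,\pi])$ by reflection, and $\lambda$ has total mass zero. ∎

**Lemma S2.** *Let $x$ be as in R3, and let $A_k$ be a union of $o(k)$ intervals. For all $\epsilon,M>0$ and all large $k$,*

$$P\big(|\#\{j:x_j/\sqrt k\in A_k\}-kS_2(A_k)|>\epsilon k\big)\le e^{-Mk}.$$

**Proof.** The function $\rho_k(t,v)=k^{-1}\mathcal K_k(\sqrt kt,\sqrt kt+v/\sqrt k)^2$ is a probability density on $\mathbb R^2$. By R3 it converges pointwise on $(-2,2)\times\mathbb R$ to a probability density that has first marginal $S_2$ and is at most $\min(1,v^{-2})$. By Scheffé's lemma it converges in $L_1$. So the count has mean $kS_2(A_k)+o(k)$. Its variance is

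$$v_k=k\iint\mathbf 1(t\in A_k,\ t+v/k\notin A_k)\,\rho_k(t,v)\,dt\,dv .$$

For fixed $v$, the set of $t$ in the indicator has measure $o(1)$. Dominated convergence gives $v_k=o(k)$. By Bennett's inequality, the count deviates from its mean by $\epsilon k/2$ with probability at most $2\{2ev_k/(\epsilon k)\}^{\epsilon k/2}$. ∎

**Lemma S3.** *Let $\xi_1,\dots,\xi_k$ be independent $\mathrm{Gamma}(q,kq)$ variables, so that $\eta=\xi/\sum_j\xi_j\sim\mathrm{Dir}(q)$.*

*(a) For positive $t,t_1,\dots,t_k$, we have $P(\sum_j\eta_jt_j\le t)\le t^{kq}\prod_jt_j^{-q}$.*

*(b) Let $x$ be as in R3 and independent of $\eta$. For large $k$, the probability that the components with $|x_j|\le\sqrt k/10$ have total weight at least $0.8$ is at most $e^{-k/3}$.*

*(c) Let $w_j>0$ with $\sum_jw_j\le1+1/k$, let $\Phi$ be a $d\times k$ matrix with entries in $[-1,1]$, and let $0<\epsilon\le1/k$. Then*

$$P(\|\Phi(\xi-w)\|_\infty\le\epsilon)\ge\frac{e^{-3q}}2\Big(\frac\epsilon{8\sqrt{d+2}}\Big)^{d+2}\prod_j(kw_j)^q .$$

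**Proof.** Part (a) is Markov's inequality applied to the Dirichlet identity $E(\sum_j\eta_jt_j)^{-kq}=\prod_jt_j^{-q}$.

For (b), Lemma S2 shows that at least $0.9k$ points have $|x_j|>\sqrt k/10$, except with probability $e^{-k}$. Apply (a) with $t_j=2$ for these points, $t_j=1$ for the others, and $t=1.2$. Since $1.2/2^{0.9}<e^{-0.4}$, the claim follows.

For (c), let $\tilde P$ make the $\xi_j$ independent $\mathrm{Gamma}(q,q/w_j)$ variables. Then

$$\frac{dP}{d\tilde P}=\prod_j(kw_j)^q\exp\Big(-kq\sum_j\xi_j+q\sum_j\xi_j/w_j\Big).$$

Let $Y\in\mathbb R^{d+2}$ consist of $\Phi(\xi-w)$, $\sum_j(\xi_j-w_j)$ and $k^{-1}\sum_j(\xi_j/w_j-1)$. On $\{\|Y\|_\infty\le\epsilon\}$ the exponential factor is at least $e^{-3q}$.

Under $\tilde P$, the vector $Y$ is centred and its coordinates have variance at most 4. So $\tilde P(\|Y\|_\infty\le t_0)\ge1/2$ for $t_0=\sqrt{8(d+2)}$. Because $q\ge1$, $Y$ has a log-concave density $f$ on the linear span of its support. By R5, $f(ay)\ge f(0)^{1-a}f(y)^a\ge e^{-d-2}f(y)$ for $0<a<1$. Taking $a=\epsilon/t_0$ gives $\tilde P(\|Y\|_\infty\le\epsilon)\ge\frac12(a/e)^{d+2}$. ∎

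The next lemma is a positive quadrature on scattered nodes, in the spirit of Mhaskar et al. (2001). Let $D$ be an integer, and let $J$ be an interval made of $N$ *cells* of length $\sigma/D$. Cut each cell into $D^5$ equal *bins*. The *local moments* of a measure are its integrals of $1,v,\dots,v^D$ over each cell, where $v\in[0,1]$ is the relative position in the cell.

**Lemma S4.** *Let $H$ be a probability measure whose density $h$ satisfies $|(\log h)'|\le AD/\sigma$ on $J$, and let $D\ge D_0(A)$.*

*(a) Suppose that each bin $I$ contains $N_I\ge1$ of the points $\mu_j$. Then there are weights $w_j=\{1+O_A(1/D)\}H(I)/N_I$, for $\mu_j\in I$, such that $\sum_jw_j\delta_{\mu_j}$ has the same local moments as $H$.*

*(b) If a positive measure $G$ has $G(J)\le2$ and local moments within $\epsilon$ of those of $H$, then*

$$\|(G-H)*\varphi_\sigma\|_1\le G(J^c)+H(J^c)+2N\epsilon+D^{-D}.$$

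**Proof.** Fix a cell. Let $\bar H$ be $H$ conditioned on it, with $L_2$ norm $\|\cdot\|$, and let $\bar G$ give mass $\bar H(I)/N_I$ to each $\mu_j\in I$. The density $h$ varies by a factor of at most $e^A$ on the cell. Expanding in Legendre polynomials therefore gives $\|P\|_\infty\le e^{A/2}(D+1)\|P\|$ when $\deg P\le D$.

For $\deg Q\le2D$, Markov's inequality $\|Q'\|_\infty\le8D^2\|Q\|_\infty$ on $[0,1]$ gives $|\int Q\,d(\bar H-\bar G)|\le8D^{-3}\|Q\|_\infty$. Taking $Q=P^2$ and then $Q=P$, we obtain

$$\int P^2d\bar G\ge\tfrac12\|P\|^2,\qquad\Big|\int P\,d(\bar H-\bar G)\Big|=O(D^{-2})\|P\| .$$

So there is a polynomial $P_0$ of degree at most $D$, with $\|P_0\|=O(D^{-2})$, such that $\int P\,d(\bar H-\bar G)=\int PP_0\,d\bar G$ for all such $P$. Then $\|P_0\|_\infty=O(1/D)$, and $(1+P_0)\bar G$ proves (a).

For (b), expand $\varphi_\sigma(\cdot-\mu)$ in $\mu$ to order $D$ at the left end of each cell, and use $\|\varphi_\sigma^{(l)}\|_1\le\sigma^{-l}\sqrt{l!}$. The moment errors contribute at most $\epsilon\sum_lD^{-l}\le2\epsilon$ per cell. The remainders total at most $3D^{-D-1}$. ∎

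The last lemma is a form of the argument of Schwartz (1965). Let $P^*$ be the law of $n$ draws from $f^*$, and extend $\Pi$ to the joint law of parameters, allocations and data.

**Lemma S5.** *Suppose that $\Pi(\|f_\vartheta-f^*\|_1\le\delta_n)\ge e^{-T_n}$, where $n\delta_n\to0$. If $P^*(E_n)\to1$ and $\Pi(\mathcal B_n,\ \mathbf y\in E_n)=o(e^{-T_n})$, then $P(\mathcal B_n\mid\mathbf y)\to0$ in probability. If $T_n=o(n)$, then $\int\phi_n(f_\vartheta-f^*)\to0$ a posteriori for any uniformly bounded functions $\phi_n$.*

**Proof.** Condition the prior on the $L_1$ ball. The resulting marginal density of $\mathbf y$ is within $n\delta_n$ of the true density $p^*$ in $L_1$. Hence $p(\mathbf y)\ge e^{-T_n}p^*(\mathbf y)/2$ with $P^*$-probability at least $1-2n\delta_n$. On the intersection of that event with $E_n$, the $P^*$-integral of $P(\mathcal B_n\mid\mathbf y)$ is at most $2e^{T_n}\Pi(\mathcal B_n,\mathbf y\in E_n)$.

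For the last claim, take $\mathcal B_n=\{|\int\phi_n(f_\vartheta-f^*)|>\epsilon\}$ and $E_n=\{|n^{-1}\sum_i\phi_n(y_i)-\int\phi_nf^*|\le\epsilon/2\}$, and apply Hoeffding's inequality. ∎

### S2.2. Proof of Proposition 1

If $z$ leaves component $k+1$ empty, the Dirichlet–multinomial formula gives $p(z\mid\mathcal M_{k+1})=a_k\,p(z\mid\mathcal M_k)$. For $x=(x_1,\dots,x_k)$, we also have $\int p_{k+1}(x,t)\,dt=p_k(x)R_k(x)/(k+1)$. By M2,

$$p(\mathbf y,z,x,\zeta\mid\mathcal M_{k+1})=\frac{a_kR_k(x)}{k+1}\,p(\mathbf y,z,x,\zeta\mid\mathcal M_k).$$

Integrating gives (2.1).

Since $1+q/t\le(1+1/t)^q$, the product defining $a_k$ is at least $\{kq/(kq+n)\}^q\ge(k/2n)^q$. Hence $a_k/(k+1)\ge\frac12(2n)^{-q}$. The events on the left of (2.1) are disjoint for different $k$, so summing gives (2.2). ∎

### S2.3. Proof of Theorem 1

By (2.2) and Markov's inequality, with posterior probability at least $1-e^{-u}$ either $k=K$ or $\log(4R_k)\le\ell$. The rest of the proof is deterministic.

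*Part (i).* Put $t_j=x_j/\sqrt k$ and $V(\theta)=\sum_j\log(2\cos\theta-t_j)^2-k\cos2\theta$. Restrict the integral defining $R_k$ to $t=2\sqrt k\cos\theta$. By R1,

$$k!\,R_k\ge(k/e)^k\sqrt{2\pi k}\,\langle e^V\sin\theta\rangle .$$

Stirling's bound then gives $\langle e^V\sin\theta\rangle\le e^{1/12}R_k$. Using $\langle\log\sin\theta\rangle=-\log2$, Jensen's inequality and $R_k\ge1$,

$$\langle V^+\rangle\le\log2+\log\langle e^{V^+}\sin\theta\rangle\le\log2+\log(2/\pi+e^{1/12}R_k)\le\log(4R_k)\le\ell .$$

The average $\langle\log|2\cos\theta-t|\rangle$ is 0 for $|t|\le2$ and $\operatorname{arccosh}(|t|/2)$ otherwise. So $\langle V\rangle\le\ell$ is the second inequality in (i).

For the first, move each $t_j$ outside $[-2,2]$ to the nearest endpoint. This decreases $V$ pointwise and does not decrease the Kolmogorov distance to $S_2$. Write $t_j=2\cos\theta_j$ and apply Lemma S1 with $\gamma=1$. The image of $\omega$ under $2\cos\theta$ is $S_2$.

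*Part (ii).* Write $x_j=(1+\cos\theta_j)/2$, and take $V$ as in Lemma S1 with $\gamma=0$. Let $v(\theta)=\frac\pi2\sin\theta\;p^L\{(1+\cos\theta)/2\}$. Then $\langle v\rangle=1$, $\log v$ is integrable, and $h_kR_k=16^{-k}\langle e^Vv\rangle$. The monic Chebyshev polynomial on $[0,1]$ shows that $h_k\le4\cdot16^{-k}$. As in Part (i), $\langle V^+\rangle\le\log(5R_k)-\langle\log v\rangle$. Now apply Lemma S1.

*Part (iii).* Let $Z\sim N(0,I_p)$. The function $\log\|\cdot\|$ is subharmonic, so the mean of $\log\|Z-x_j\|$ given $\|Z\|$ is at least $\log\|x_j\|$. This mean is symmetric in $\|Z\|$ and $\|x_j\|$, so it is also at least $\log\|Z\|$. By Jensen's inequality, with $W\sim\chi^2_{2k+p}$,

$$E\prod_j\|Z-x_j\|^2\ge E\prod_j\max(\|Z\|^2,\|x_j\|^2)=E\|Z\|^{2k}\;E\exp\sum_j\log^+\frac{\|x_j\|^2}W .$$

The last integrand is convex in $W$, so we may replace $W$ by its mean $2k+p$. It remains to bound $c_k=(k+1)E\|Z\|^{2k}C_k/C_{k+1}$ from below.

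For $p=2$, R1 gives $c_k=1$. For $p\ge3$, let $x'\sim p_k$ be independent of $Z$. By homogeneity, $W'=\sum_j\|x'_j\|^2\sim\chi^2_{kp+k(k-1)}$. The $L_k$ norm of a $\chi^2_d$ variable is at most $d+k-1$. The arithmetic–geometric mean and Minkowski inequalities give

$$\frac{C_{k+1}}{C_k}=E\prod_j\|Z-x_j'\|^2\le E\big(2\|Z\|^2+2W'/k\big)^k\le\{4(p+k)\}^k .$$

Also $E\|Z\|^{2k}=\prod_{i=1}^k(p+2i-2)\ge k!\,\{(p+k-1)/k\}^k$. Hence $c_k\ge(16e/3)^{-k}\ge e^{-3k}$. ∎

### S2.4. Proof of Corollary 1

Let $r_k^2=4k$ if $p=1$, and $r_k^2=2k+p$ otherwise. Since $\operatorname{arccosh}t\ge\log t$, Theorem 1 gives

$$\sum_j\log^+(\|x_j\|^2/r_k^2)\le\ell+3k\,\mathbf 1(p\ge3).\tag{S2}$$

Put $d=\Delta/\sqrt g$. If $m_\Delta\ge m$ and $0<\delta<1$, then at least $(1-\delta)m-1$ points have $\|x_j\|>\delta dm/2$.

For (i), take $m=k$ and $u=\delta\log n$. For large $k$ and $n$, (S2) gives $(1-2\delta)k\log k\le(q+2\delta)\log n$. Choose $\delta$ small.

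For (ii), the bound on $k$ gives $r_k\le(1-\epsilon/2)dm/2$ for large $m$. With $\delta=1-\epsilon/4$, the left side of (S2) is at least a positive multiple of $m$. With $u=\log n$, the right side is $o(m)$. ∎

### S2.5. Proof of Theorem 2

*Part (i).* Take $u=\sqrt m$, so that $\ell=o(m)$. Suppose that for infinitely many $m$ some configuration in $\mathcal A_m$ has $k\le cm$ and satisfies Theorem 1(i). Then there are radii $r_m$ such that $\nu(I)\le cS_{r_m}(I)+o(1)$ for all intervals $I$. Along a subsequence, $r_m\to r\in[0,\infty]$. The cases $r=0$ and $r=\infty$ would give $\nu=\delta_0$ and $\nu=0$. Hence $\nu\le cS_r$, contradicting $c<\kappa(\nu)$.

*Part (ii).* The same compactness argument gives an $r$ with $\nu\le\kappa S_r$, where $\kappa=\kappa(\nu)$. Put $k_0=\lceil\kappa m\rceil$, impose $g\sigma^2=r^2/(4k_0)$, and let $x_i^*=2\sqrt{k_0}\,\mu_i^*/r$. With probability tending to 1, every cluster is sampled.

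Fix $m$, the true means, the true allocations and the standardised errors, and let $\sigma\to0$. A partition of the data into $j$ blocks contributes $O(\sigma^{j-n})$ to $p(\mathbf y)$. Its contribution is exponentially small in $\sigma^{-2}$ if some block mixes two true clusters. The true partition contributes exactly the order $\sigma^{m-n}$, so it dominates. Thus the occupied means converge to the true ones, and the posterior of $k$ converges to the law proportional to

$$b_k\prod_{j=m}^{k-1}a_j,\qquad m\le k\le n.\tag{S3}$$

Here $b_k$ is $k!/(k-m)!$ times the prior density of $(x_1,\dots,x_m)$ under $\mathcal M_k$, evaluated at $x^*$. The same holds for the local prior. Choose $\sigma_m$ so small that, for both priors, the errors in these limits vanish in probability as $m\to\infty$. This gives the claim about $\mathcal A_m$. By (S1), $a_j\le n^{-1/2}$ for $j<m^2$ and large $m$.

For the local prior $b_k/b_m=\binom km$. The odds of $k>m$ in (S3) are therefore at most $\sum_{j\ge1}(m^2/\sqrt n)^j+n^{m+1-m^2/4}$, which tends to 0.

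For the MOM prior, $b_k=\det[\mathcal K_k(x_i^*,x_j^*)]\le k^m$ by R3 and Hadamard's inequality. We claim that $b_{k_0}\ge e^{-O_P(m\log m)}$. Complete $x^*$ with $k_0-m$ independent draws from $(k_0S_r-m\nu)/(k_0-m)$, each multiplied by $2\sqrt{k_0}/r$. Before scaling, all the densities involved are uniformly bounded and supported in $[-r,r]$. After scaling, their average is $S_{2\sqrt{k_0}}$. Using $\iint\log|s-t|\,dS_2\,dS_2=-1/4$ and R1, we have, up to errors $O(m\log m)$,

$$E\sum_{i\ne j}\log|x_i^*-x_j^*|=\frac{k_0^2}2\log k_0-\frac{k_0^2}4,\qquad E\sum_j\frac{x_j^{*2}}2=\frac{k_0^2}2,\qquad\log C_{k_0}=\frac{k_0^2}2\log k_0-\frac{3k_0^2}4 .$$

The leading terms cancel, so the Kullback–Leibler divergence of this product law from $p_{k_0}$ is $O(m\log m)$. The same bound holds for the first $m$ coordinates. The positive part of a log-likelihood ratio has mean at most the divergence plus 1, and the true log-density of $(x_1^*,\dots,x_m^*)$ is $O_P(m\log m)$. The claim follows by Markov's inequality.

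The mass of $\{k\ge k_0+\epsilon m\}$ in (S3) is therefore at most

$$e^{O_P(m\log m)}\big(m^{2m+2}n^{-\epsilon m/2}+n^{m+1-m^2/4}\big),$$

which tends to 0 in probability. Part (i) supplies the matching lower bound on $k$. ∎

### S2.6. Proof of Theorem 3

Rescale so that $\sigma_*=1$. The true means then have spacing $\Delta$ and fill $[-L,L]$, where $L=m\Delta/2$. Write $s=\sigma^2$. A priori, $\tau=\Delta^2m^2/(12s)\sim\mathrm{Gamma}(\alpha,b)$. Define the relative radius $r=2\sqrt{gsk}/L$, so that $k=r^2\Delta^2m^2/(16gs)$. We must show that $(s,r)\to(s_0,1)$ and $k_+/k\to1$.

Let $\mathbb T=\mathbb R/\Delta\mathbb Z$. Let $U$ and $U_{\mathbb T}$ be the uniform laws on $[-1,1]$ and $\mathbb T$, and let $W_v$ be $N(0,v)$ wrapped on $\mathbb T$. By Jacobi's triple product, with $\varrho=e^{-2\pi^2v/\Delta^2}$,

$$\frac{dW_v}{dU_{\mathbb T}}(t)=\prod_{l\ge1}(1-\varrho^{2l})\,\big|1+\varrho^{2l-1}e^{2\pi it/\Delta}\big|^2 .$$

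Its logarithm has average $\sum_l\log(1-\varrho^{2l})$ over $\mathbb T$. The entropy of $S_1$ is $\log\pi-1/2$. Hence

$$\Lambda(s)=\mathrm{KL}\big(S_1\otimes U_{\mathbb T}\,\big\|\,U\otimes W_{1-s}\big).\tag{S4}$$

*Step 1: prior mass near the truth.* We show that

$$\Pi(\|f_\vartheta-f^*\|_1\le n^{-2})\ge\exp\{-F(s_0)m^2-o(m^2)\}.\tag{S5}$$

Let $D=\lceil\log n\rceil$. Restrict to $k=\lceil L^2(1+1/D)^2/(4gs_0)\rceil$ and $s\in[s_0,s_0+1/m]$. This event has prior probability $\exp\{-b\Delta^2m^2/(12s_0)-o(m^2)\}$, and on it $rL=L+L/D+O(1)$.

Let $H=m^{-1}\sum_iN(\mu_i^*,1-s)$, so that $H*\varphi_\sigma=f^*$. Choose an interval $J$ made of cells, containing $[-L-D,L+D]$ and contained in $[-L-D-1,L+D+1]$. Every point of $J$ is within $O(D)$ of a true mean. So on $J$ we have $|(\log h)'|=O(D)$ and $|\log(mh)|=O(D^2)$. Also $H(J^c)\le2e^{-D^2/2}$.

Let $\varsigma$ be the density of $S_{rL}$. It is at least $cm^{-1}D^{-1/2}$ on $J$, so each bin satisfies $kS_{rL}(I)\ge c'mD^{-13/2}\ge c''m^{1/14}$. Apply R4 with $\epsilon=1/30$. With prior probability tending to 1, $N_I=\{1+o(1)\}kS_{rL}(I)$ uniformly over bins, and $O(kD^{-3/2})$ means fall outside $J$. Fix such a configuration of means.

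Give the means in $J$ the weights $w_j$ of Lemma S4(a), and set $w_j=n^{-5}$ for the others. The latter contribute $O(D^{-1/2})$ to $-k^{-1}\sum_j\log(kw_j)$. The function $\log(\varsigma/h)$ varies by $o(1)$ on each bin, and $\int_J\varsigma|\log(\varsigma/h)|=O(1)$ by the estimates that follow. Thus

$$-\frac1k\sum_j\log(kw_j)=\sum_I\frac{N_I}k\log\frac{N_I}{kH(I)}+o(1)=\int_J\varsigma\log\frac\varsigma h+o(1)=\Lambda(s_0)+o(1).$$

For the last equality, the part of $J$ with $|t|>L-D$ contributes $O(D^3/m)$. On the rest, $2Lh(t)$ is uniformly within $o(1)$ of the positive periodic function $(dW_{1-s_0}/dU_{\mathbb T})(t-\mu_1^*)$. Averaging over its periods gives (S4).

Now apply Lemma S3(c) with $\epsilon=n^{-5}$. Let the rows of $\Phi$ compute the local moments of $G=\sum_j\xi_j\delta_{\mu_j}$ and its mass outside $J$, so that $d=O(mD^2)$. The resulting event has probability at least

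$$\exp\{-qk\Lambda(s_0)-o(k)-O(mD^3)\}.$$

On it, Lemma S4(b) gives $\|G*\varphi_\sigma-f^*\|_1\le n^{-3}$. Normalising $G$ at most doubles this error. This proves (S5), so Lemma S5 applies with $T_n=F(s_0)m^2+o(m^2)=o(n)$.

*Step 2: what the data determine.* Define $\chi(y)=(y/L,\ (y-\mu_1^*)\bmod\Delta)\in\mathbb R\times\mathbb T$. The image of $f^*$ under $\chi$ converges weakly to $U\otimes W_1$. Let $\mathcal U_m$ be the event that the image of $f_\vartheta$ is within bounded-Lipschitz distance $\delta_m$ of $U\otimes W_1$. By Lemma S5 and a diagonal argument, $P(\mathcal U_m\mid\mathbf y)\to1$ in probability for some $\delta_m\to0$.

*Step 3: prior mass of $\mathcal U_m$.* Take any sequence $(k_m,s_m)$ with $(s_m,r_m)\to(s,r)\in(0,\infty]\times[0,\infty]$. We claim that

$$\limsup_m\frac{\log\Pi(\mathcal U_m\mid k_m,s_m)}{m^2}\le\begin{cases}-q\Delta^2\Lambda(s)/(16gs)&\text{if }s<1\text{ and }r=1,\\-\infty&\text{otherwise.}\end{cases}\tag{S6}$$

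Let $\tilde G=\sum_j\eta_j\delta_{\chi(\mu_j)}$. At $(t,l)\in\mathbb R\times\mathbb Z$, the characteristic function of the image of $f_\vartheta$ is that of $\tilde G$ times $\exp\{-s_m(t/L+2\pi l/\Delta)^2/2\}$. If $s>1$, taking $(t,l)=(0,1)$ shows that $\mathcal U_m$ is eventually impossible. If $s\le1$, Lévy's continuity theorem shows that $\tilde G\to U\otimes W_{1-s}$ weakly, uniformly on $\mathcal U_m$. We distinguish three cases.

*Case $r<1$.* Choose $r<r'<r''<1$. Since $U$ has no atoms, on $\mathcal U_m$ the number of means with $|\mu_j|\ge r''L$ is at least some $N_m\to\infty$. By R2, the set of Hermitian matrices with operator norm at most $r'L/\sqrt{gs_m}$ eventually has probability at least $1/2$. By the Hoffman–Wielandt inequality, on $\mathcal U_m$ the squared Frobenius distance from $X$ to this set is at least $N_m(r''-r')^2L^2/(gs_m)$. Gaussian concentration bounds the probability by $e^{-cN_mm^2}$.

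*Case $r=\infty$.* On $\mathcal U_m$, the means in $[-2L,2L]$ eventually carry weight at least $0.8$, and they satisfy $|x_j|\le\sqrt k/10$. Apply Lemma S3(b) and note that $k/m^2\to\infty$.

*Case $1\le r<\infty$.* The preimage under $\chi$ of a bounded rectangle is a union of $O(m)=o(k)$ intervals. Its $S_{r_mL}$-measure converges to the $S_r\otimes U_{\mathbb T}$-measure of the rectangle. So by Lemma S2, $k^{-1}\sum_j\delta_{\chi(\mu_j)}$ lies in any given weak neighbourhood of $S_r\otimes U_{\mathbb T}$, except with probability $e^{-Mk}$ for arbitrary $M$. For bounded continuous $\phi$, Lemma S3(a) with $t_j=e^{\phi(\chi(\mu_j))}$ then gives

$$\limsup_m\frac{\log\Pi(\mathcal U_m\mid k_m,s_m)}{qk_m}\le\log\int e^\phi\,d(U\otimes W_{1-s})-\int\phi\,d(S_r\otimes U_{\mathbb T}).$$

By the Donsker–Varadhan formula, the infimum over $\phi$ is $-\mathrm{KL}(S_r\otimes U_{\mathbb T}\,\|\,U\otimes W_{1-s})$. This is $-\infty$ if $r>1$ or $s=1$, and $-\Lambda(s)$ otherwise. This proves (S6).

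*Step 4: conclusion.* For small enough $\underline s>0$, we have $\Pi(s<\underline s)\le e^{-\{F(s_0)+1\}m^2}$ for large $m$. Let $\mathcal C$ be the compact set obtained by removing an open neighbourhood of $(s_0,1)$ from $[\underline s,\infty]\times[0,\infty]$. Since $\tau=O(m^2)$ on $\mathcal C$,

$$\Pi\{\mathcal U_m,\ (s,r)\in\mathcal C\}\le m^{O(1)}\sup_{(s,r)\in\mathcal C}e^{-b\tau}\,\Pi(\mathcal U_m\mid k,s).$$

Take near-maximisers along a subsequence that attains the upper limit of $m^{-2}$ times the logarithm of the right side, and along which they converge in $\mathcal C$. By (S6) and the uniqueness of $s_0$, this upper limit is strictly below $-F(s_0)$. Lemma S5 and Step 2 give $(s,r)\to(s_0,1)$ a posteriori.

Finally, by (S1), the prior probability of at least $\epsilon k$ empty components is at most $2^k(kq/n)^{\epsilon kq}$. When $k\asymp m^2$ and $n/m^2\to\infty$, this is eventually below $e^{-Mm^2}$ for every $M$. Lemma S5 gives $k_+/k\to1$. ∎

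### S2.7. Proof of Theorem 4

*Step 1: prior mass near the truth.* Fix a small $\epsilon>0$. Take $\sigma\in[n^{-\epsilon},2n^{-\epsilon}]$ and $k=\lceil n^{2/\upsilon+5\epsilon}\rceil$. This event has prior probability at least $e^{-Cn^{2\epsilon}}$. Following the higher-order approximation idea of Kruijer et al. (2010), put $l_0=\lceil1/\epsilon\rceil$ and

$$h=\sum_{l<l_0}\frac{(-\sigma^2/2)^l}{l!}\,(f^*)^{(2l)}.$$

Each derivative of $f^*$ is bounded in absolute value by a multiple of $f^*$. So for large $n$, $h=\{1+o(1)\}f^*$ is a probability density with bounded logarithmic derivative. By the heat equation, the derivative of $h*\varphi_\sigma$ with respect to $\sigma^2$ telescopes to a multiple of $\sigma^{2l_0-2}(f^*)^{(2l_0)}*\varphi_\sigma$. Hence $\|h*\varphi_\sigma-f^*\|_1=O(n^{-2})$.

Take $D=\lceil\log n\rceil$, and let $J$ be a centred interval of half-length $n^{1/\upsilon+\epsilon}+O(1)$ made of cells. Then $H(J^c)=o(1/n)$. The semicircle radius has order $n^{1/\upsilon+3\epsilon/2}$, so $k$ times the semicircle measure of a bin has order $\sqrt kD^{-6}$. By R4, all bins contain a mean with probability tending to 1.

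Lemma S4 now provides weights $w$, which we set to zero outside $J$ and normalise, whose mixture is within $o(1/n)$ of $f^*$. By Carathéodory's theorem, the same accuracy is attained with $O(ND)=n^{1/\upsilon+2\epsilon+o(1)}$ components. This proves the remark after the theorem.

The image of the simplex under $\eta\mapsto(1-n^{-2})w+n^{-2}\eta$ has Dirichlet probability at least $n^{-2kq}$, because $q\ge1$. So Lemma S5 applies with $T_n=n^{2/\upsilon+6\epsilon}$, for arbitrarily small $\epsilon$.

Choose $y_0$ with $\int_{-y_0}^{y_0}f^*\ge0.95$. By Lemma S5 we may restrict to parameters with $\int_{-y_0}^{y_0}f_\vartheta\ge0.9$. For these, $\sigma\le y_0$ and the means in $[-y_0,y_0]$ carry weight at least $0.8$.

*Step 2: upper bound.* Fix a small $\delta>0$. The event $\sigma^{-2}>n^{2/\upsilon+\delta/2}$ has prior probability at most $\exp(-cn^{2/\upsilon+\delta/2})$. Outside it, $k\ge n^{2/\upsilon+\delta}$ implies that all means in $[-y_0,y_0]$ satisfy $|x_j|\le\sqrt k/10$. By Lemma S3(b), the prior probability that they carry weight $0.8$ is at most $\exp(-n^{2/\upsilon+\delta}/3)$. Lemma S5 shows that $k<n^{2/\upsilon+\delta}<K$ with posterior probability tending to 1.

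*Step 3: lower bound.* Let $\varrho=n^{1/\upsilon-\delta}$, and suppose that $k\le n^{2/\upsilon-3\delta}$ and $\sigma\le y_0$. Any mean with $|\mu_j|\ge\varrho$ then has $|x_j|/(2\sqrt k)\ge cn^{\delta/2}$. By Theorem 1(i) with $u=\log n$, outside an event of posterior probability $1/n$ there are at most $M=\lceil(q+2)/\delta\rceil$ such means.

Cut $[\varrho,2\varrho]$ into $M+1$ equal intervals. Let $E_n$ be the event that the middle third of each contains at least $c_1n^{\upsilon\delta}$ observations. For small $c_1$ we have $P^*(E_n)\to1$, since $n\varrho^{-\upsilon}=n^{\upsilon\delta}$.

If at most $M$ means exceed $\varrho$, one of the intervals has no mean in its interior. Its middle third then has $f_\vartheta$-probability at most $e^{-c\varrho^2}$. Under such a parameter, $E_n$ has probability at most

$$\big(ne^{-c\varrho^2}\big)^{c_1n^{\upsilon\delta}}\le\exp\big(-c'n^{2/\upsilon+(\upsilon-2)\delta}\big).$$

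This is $o(e^{-T_n})$ when $6\epsilon<(\upsilon-2)\delta$. By Lemma S5, $k>n^{2/\upsilon-3\delta}$ with posterior probability tending to 1. Since $\delta$ is arbitrary, the theorem follows. ∎
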